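\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cl}{\mathrm{cl}}

\title{Complexity of coalition structure generation\\ beyond player types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Aziz and de Keijzer showed that an optimal coalition structure can be found in polynomial time when the players belong to a constant number of known types. We extend their theorem from types to arbitrary known symmetries. Given a value oracle and generators of any group of symmetries of the game, we compute an optimal coalition structure with at most $M$ queries in time $M^{O(1)}$, where $M$ is the number of orbits of the group on coalitions. The exponent is a large absolute constant, and all players may have different types. A query lower bound shows that no further family of groups admits a polynomial-time algorithm in the oracle model. If only the optimal social welfare is required, no group is needed. Given a labelling of the coalitions by the isomorphism classes of their subgames, the welfare can be computed in time $M^3\poly(n)$, where $n$ is the number of players and $M$ is now the number of classes. We obtain smaller exponents for integer values.
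\end{abstract}

\section{Introduction}

A coalitional game assigns a value $v(C)$ to each subset $C$ of a set $N$ of $n$ players. The \emph{coalition structure generation problem}, {\sc OptCS}, asks for a partition of $N$ whose parts have the largest total value. Dynamic programming solves it in $O(3^n)$ steps~\cite{Yeh}, and if nothing is known about $v$ then exponentially many values must be inspected.

Large systems often contain interchangeable agents, and \emph{player types}~\cite{SAK} express this. The main theorem of Aziz and de Keijzer~\cite{AK} says that, given a partition of the players into $k$ types, {\sc OptCS} can be solved with $O(n^k)$ queries in $O(n^{2k})$ further steps; see also Ueda et al.~\cite{UKIY}. Later work bears on the speed of such algorithms. For fixed $k$ the problem is a multidimensional unbounded knapsack problem, which is tied to $(\max,+)$-convolution~\cite{GJS}, and this convolution now has a truly subquadratic algorithm~\cite{AVW}. There is corresponding progress on subset convolution~\cite{Stoian}, and bin packing is now known to be fixed-parameter tractable in the number of item types~\cite{KK}.

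Our subject is the scope of the theorem. Types record only those symmetries of a game that exchange two players and fix everybody else. Consider a fleet of identical ambulance crews, each consisting of a driver and a medic who work best with each other. Whole crews are interchangeable, but no two players have the same type, so a table indexed by types has $2^n$ entries. We determine exactly which groups of symmetries guarantee that {\sc OptCS} is tractable.

The relevant parameter is the number $M$ of orbits of the group on coalitions. Clote and Kranakis~\cite{CK} and Babai, Beals and Tak\'acsi-Nagy~\cite{BBT} related this number to the circuit complexity of invariant Boolean functions. Babai and Pyber~\cite{BP} showed that it is exponential in $n$ unless the group has large alternating composition factors. These works are the closest predecessors of our group-theoretic argument. The additional difficulty in {\sc OptCS} is that coalitions have to fit together. The obvious extension of the algorithm in~\cite{AK} examines all ways of splitting a coalition in two, up to symmetry, and their number is not polynomial in $M$ (Section~\ref{sec:apps}).

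\paragraph{Contribution}
Our main result (Theorem~\ref{thm:main}) solves {\sc OptCS} in time $M^{O(1)}$ when a value oracle and generators of a group of symmetries are given. The exponent does not depend on the group. A partition into $k$ types yields a group with $M\le(n+1)^k$, so the theorem of~\cite{AK} is a special case. The key step is to order the players so that the group keeps polynomially many orbits while the players are fixed one at a time (Theorem~\ref{thm:order}).

In the oracle model the result cannot be extended to more groups: a family of groups admits a polynomial-time algorithm if and only if $M$ is polynomially bounded on it (Corollary~\ref{cor:dichotomy}).

We then go beyond symmetries of the whole game. Given a labelling of coalitions that satisfies a local consistency condition, such as the labelling by isomorphism classes of subgames, we compute the optimal social welfare in time cubic in the number of labels, up to a factor polynomial in $n$ (Theorem~\ref{thm:value}). The exponent drops to $5/2$ for integer values in binary, using randomization, and to $1$ for integer values in unary.

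These results have three limitations. The exponent in Theorem~\ref{thm:main} is very large, and its proof uses consequences of the classification of finite simple groups. Theorem~\ref{thm:value} returns the welfare but not a partition. Finally, we do not lower the best exponent for a fixed number of types.

\section{Preliminaries}

\subsection{Coalitional games}

\begin{definition}[Games and coalition structures]
A \emph{coalitional game} $(N,v)$ consists of a set $N$ of $n\ge1$ players and a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. For $C\subseteq N$, let $\opt(C)$ be the maximum of $\sum_{A\in\pi}v(A)$ over all partitions $\pi$ of $C$. The \emph{optimal social welfare} is $\opt(N)$, and a partition of $N$ attaining it is an \emph{optimal coalition structure}.
\end{definition}

For every nonempty $C$ we have
\begin{equation}\label{eq:rec}
\opt(C)=\max\Bigl\{v(C),\ \max_{\varnothing\ne A\subsetneq C}\bigl(\opt(A)+\opt(C\setminus A)\bigr)\Bigr\}.
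\end{equation}
We access $v$ by queries, which are counted separately from the running time. Adding or comparing two real values costs one step.

\begin{definition}[Symmetry]
A permutation $g$ of $N$ is a \emph{symmetry} of $(N,v)$ if $v(gC)=v(C)$ for all $C\subseteq N$. The game is \emph{$G$-invariant} if every element of the group $G\le\Sym(N)$ is a symmetry.
\end{definition}

Two players have the same type precisely when their transposition is a symmetry.

\subsection{Permutation groups}

Let $P$ be a permutation group. We write $P_x$ for the stabilizer of a point $x$ and $P_{(U)}$ for the pointwise stabilizer of a set $U$. A permutation is \emph{supported on} $X$ if it fixes every point outside $X$, and $P[X]$ is the subgroup of such elements of $P$. We regard $\Alt(X)$ as supported on $X$. For a $P$-invariant set $X$, we write $P^X$ for the group induced on $X$ and $m(P,X)$ for the number of orbits of $P$ on the subsets of $X$. Note that $m(P,X)\ge|X|+1$.

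For $P'\le P$, and for disjoint $P$-invariant sets $U$ and $V$,
\begin{align}
m(P,X)&\le m(P',X)\le[P:P']\,m(P,X),\label{eq:index}\\
m(P,U)\,m(P,V)&\le m(P,U\cup V)\le m(P,U)\,m(P_{(U)},V).\label{eq:product}
\end{align}
For the last inequality, first move the part of a subset that lies in $U$ to a representative of its orbit, and then apply $P_{(U)}$ to the rest.

Given generators, one can compute in polynomial time the orbits on points, elements mapping a point to any other point of its orbit, pointwise stabilizers, and a generating set of size at most $n^2$~\cite{Seress}. We keep all generating sets this small.

A homomorphism $\varphi:P\to S_r$ is a \emph{giant representation of degree $r$} if its image contains $A_r$. It \emph{affects} the point $x$ if $\varphi(P_x)$ does not contain $A_r$. The affected points form a union of orbits. We use three published results.

\begin{description}
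\item[Fact A] (Mar\'oti~\cite{Maroti}). A primitive group of degree $r$ that does not contain $A_r$ has order less than $50r^{\sqrt r}$.
\item[Fact B] (\cite[Theorem 5.2A]{DM}). For all large $r$, a proper subgroup of $A_r$ of index less than $\binom r2$ is the stabilizer of a point. In particular, every proper subgroup has index at least $r$.
\item[Fact C] (Babai's Unaffected Stabilizer Theorem~\cite[Theorem 1.3.1(a)]{Babai}). Let all orbits of $P$ have size at most $n_0$, and let $\varphi$ be a giant representation of $P$ of degree $k>\max\{8,2+\log_2n_0\}$. If $U$ is the set of unaffected points, then $\varphi(P_{(U)})$ contains $A_k$.
\end{description}

\subsection{Problem definition}

\begin{definition}[Problem {\sc OptCS(sym)}]
The input consists of generators of a group $G\le\Sym(N)$ and query access to a game $(N,v)$ that is promised to be $G$-invariant. The task is to output an optimal coalition structure. We write $M=m(G,N)$, so that $M\ge n+1$.
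\end{definition}

The group need not contain all symmetries of the game. Like the type-partition in~\cite{AK}, it is part of the input; even two types can take exponentially many queries to discover~\cite[Theorem 2]{AK}.

\section{Games with few coalition orbits}

\subsection{A general algorithm}

We first need to recognize orbits. The following lemma is a form of Schmalz's ladder method~\cite{Schmalz}, and we include a proof for its running time.

\begin{lemma}\label{lem:table}
Given generators of $P\le\Sym(X)$ with $|X|\le n$, one can compute in time $m(P,X)\poly(n)$ a representative of every orbit on subsets, together with a table. Using the table, any $S\subseteq X$ can be \emph{normalized} in time $\poly(n)$, that is, one finds its representative $R$ and some $g\in P$ with $gS=R$. Whether $m(P,X)\le\tau$ can be decided in time $\tau\poly(n)$.
\end{lemma}
\begin{proof}
We treat the sizes $j=0,1,\dots$ in turn, and keep generators of the setwise stabilizer $P_R$ of each representative $R$. Suppose that sets of size $j$ can be normalized. Let $|S|=j+1$ and $y\in S$. Map $S\setminus\{y\}$ to its representative $R$, and use $P_R$ to move the image of $y$ to the least point $x$ of its $P_R$-orbit. This gives an element mapping $(S,y)$ to $(R\cup\{x\},x)$. Call $(R,x)$ the \emph{code} of $(S,y)$. Two pairs have the same code exactly when they lie in the same $P$-orbit. Hence we may take as the representative of $S$ the set $R\cup\{x\}$, where $(R,x)$ is the lexicographically least code over all $y\in S$.

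We store the representative and the mapping element for every set obtained by adding one point to a representative of size $j$. An arbitrary set of size $j+1$ is then normalized by one call for size $j$ and one look-up.

Let $S=R\cup\{x\}$ be a new representative with least code $(R,x)$. The $P_S$-orbit of $x$ consists of those $y$ for which $(S,y)$ has this code, and for each such $y$ we know an element of $P_S$ mapping $y$ to $x$. Together with $(P_S)_x=(P_R)_x$, these elements generate $P_S$.

The work per representative is polynomial. For the last claim, stop as soon as more than $\tau$ representatives have been found.\qed
\end{proof}

\begin{definition}[Width]
For $X\subseteq N$ let $w(X)=m(G[X],X)$. The \emph{width} of an ordering $x_1,\dots,x_n$ of $N$ is the maximum of $w(X_t)$ over its prefixes $X_t=\{x_1,\dots,x_t\}$.
\end{definition}

The choice of ordering matters. In the ambulance example, listing all drivers first gives width at least $2^{n/2}$, whereas listing the players crew by crew gives width $O(n^3)$. In Section~\ref{sec:order} we prove that an ordering of width $M^{O(1)}$ always exists. The algorithm uses only its existence.

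\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a deterministic algorithm that solves {\sc OptCS(sym)} with at most $M$ queries to $v$ in time $O(M^c)$.
\end{theorem}
\begin{proof}
Let $w^*$ be the least width of an ordering. Then $w^*\ge w(N)=M$, and $w^*\le M^{O(1)}$ by Theorem~\ref{thm:order}. We give an algorithm that runs in time $(w^*)^3\poly(n)$. It begins by building the table of Lemma~\ref{lem:table} for $G$.

\emph{Step 1: finding an ordering.} Fix a threshold $\tau$. Call $X$ \emph{reachable} if $w(X)\le\tau$ and either $X=\varnothing$ or $X\setminus\{x\}$ is reachable for some $x\in X$. Since $G[gX]=gG[X]g^{-1}$, both $w(X)$ and reachability depend only on the $G$-orbit of $X$. By Lemma~\ref{lem:table}, we can therefore find all reachable orbits, in order of coalition size, in time $M\tau\poly(n)$. If $N$ is reachable, we delete players one at a time while staying among reachable sets, and obtain an ordering of width at most $\tau$. Trying $\tau=1,2,4,\dots$ yields an ordering $x_1,\dots,x_n$ of width less than $2w^*$. We build the table for each group $G_t=G[X_t]$.

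\emph{Step 2: finding the splits.} The \emph{$t$-signature} of a pair $(A,B)$ of disjoint subsets of $X_t$ is the triple formed by the $G_t$-orbits of $A$, $B$ and $A\cup B$. There are at most $(2w^*)^3$ such triples. We compute a list $\mathcal L_t$ containing one pair for each $t$-signature that occurs, starting from $\mathcal L_0=\{(\varnothing,\varnothing)\}$. To obtain $\mathcal L_{t+1}$, extend each pair of $\mathcal L_t$ in three ways, by adding $x_{t+1}$ to $A$, to $B$ or to neither, and keep one pair per $(t+1)$-signature.

No signature is lost. Indeed, take any disjoint pair in $X_{t+1}$ and let $(A,B)$ be its restriction to $X_t$. By induction there are $(A',B')\in\mathcal L_t$ and $g_1,g_2,g_3\in G_t$ with
\[
g_1A=A',\qquad g_2B=B',\qquad g_3(A\cup B)=A'\cup B'.
\]
These three elements may differ, but all of them belong to $G_{t+1}$ and fix $x_{t+1}$. So the corresponding extension of $(A',B')$ has the signature of the given pair.

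\emph{Step 3: optimizing.} The function $\opt$ is constant on $G$-orbits. We query one coalition in each orbit and evaluate~\eqref{eq:rec} in order of coalition size. By Step~2, the inner maximum equals the maximum of $\opt(A)+\opt(B)$ over the pairs $(A,B)\in\mathcal L_n$ with $A,B\ne\varnothing$ and with $A\cup B$ in the orbit of $C$.

To output a partition, start with $C=N$. If $\opt(C)=v(C)$, output $C$. Otherwise take a maximizing pair $(A,B)$, obtain from the table an element $g\in G$ with $g(A\cup B)=C$, and continue with $gA$ and $gB$. At most $n-1$ splits are made.\qed
\end{proof}

For types $T_1,\dots,T_k$ and $G=\prod_i\Sym(T_i)$, every ordering has width $M=\prod_i(|T_i|+1)$, and the first two entries of a signature determine the third. The algorithm then takes time $M^2\poly(n)$, which is the bound of~\cite{AK} up to a polynomial factor independent of $k$.

\subsection{Difficulty of games with many orbits}

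A standard adversary argument shows that the parameter $M$ cannot be avoided for any group.

\begin{proposition}\label{prop:lower}
Fix $G\le\Sym(N)$. Suppose that a randomized algorithm makes at most $q$ queries and finds an optimal coalition structure with probability at least $2/3$ on every monotonic $G$-invariant game. Then $q\ge\frac23(M-1)-n$.
\end{proposition}
\begin{proof}
Let $v_0(C)=|C|$. For an orbit $O$ of nonempty coalitions, let $v_O(C)=|C|+1$ if $C\in O$, and $v_O(C)=|C|$ otherwise. These games are monotonic and $G$-invariant, and every optimal structure for $v_O$ contains a member of $O$.

On input $v_0$, the queries and the output together meet at most $q+n$ orbits. Hence some $O$ is met with probability at most $(q+n)/(M-1)$. For random choices under which $O$ is not met, the algorithm behaves identically on $v_O$, and its answer is wrong.\qed
\end{proof}

\begin{corollary}\label{cor:dichotomy}
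For any family of permutation groups, {\sc OptCS(sym)} restricted to this family can be solved with time and queries polynomial in $n$ if and only if $M$ is polynomially bounded in $n$ on the family.
\end{corollary}

\subsection{Applications of Theorem~\ref{thm:main}}\label{sec:apps}

In this subsection we assume that $v$ can be evaluated in polynomial time.

\begin{corollary}\label{cor:teams}
Suppose that we are given a partition of $N$ into ordered teams of at most $s$ players, and a division of the teams into $k$ kinds. Suppose also that any two teams of one kind can be exchanged, position by position, by a symmetry that fixes all other players. For fixed $k$ and $s$, {\sc OptCS} can be solved in polynomial time.
\end{corollary}
\begin{proof}
Let $G$ be generated by these exchanges. For each kind and each set of positions, count the teams of that kind that meet a coalition in exactly those positions. These counts determine the orbit of the coalition, so $M\le(n+1)^{k2^s}$.\qed
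\end{proof}

\begin{corollary}\label{cor:departments}
Suppose that we are given a partition of $N$ into $r$ departments $D_1,\dots,D_r$ of size $s$, and that $v(C)$ depends only on the multiset of the numbers $|C\cap D_i|$. Then {\sc OptCS} can be solved in time $\binom{r+s}{s}^{O(1)}\le2^{O(\sqrt n)}$.
\end{corollary}
\begin{proof}
The game is invariant under $S_s\wr S_r$, for which $M=\binom{r+s}{s}$. With $t=\min\{r,s\}\le\sqrt n$ we have $M\le(2en/t^2)^t=2^{O(\sqrt n)}$.\qed
\end{proof}

Take $r=s^2$ in the last corollary, so that $M=2^{O(s\log s)}$. A table indexed by types has $(s+1)^{s^2}$ entries. The orbits on disjoint pairs $(A,B)$ correspond to the multisets of size $r$ over $\binom{s+2}{2}$ symbols, and there are at least $2^{s^2/2}$ of them. Thus neither types nor a list of all splits up to symmetry gives a running time polynomial in $M$.

\section{Orderings of small width}\label{sec:order}

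\begin{theorem}\label{thm:order}
There is an absolute constant $c_0$ such that, for every $G\le\Sym(N)$, some ordering of $N$ has width at most $m(G,N)^{c_0}$.
\end{theorem}

We first pass to a subgroup whose orbits cannot be broken up cheaply. Its large orbits are then grouped into clusters, each consisting of many blocks that can be rearranged three at a time. The required ordering runs through the clusters block by block.

We use three sufficiently large absolute constants $s_0$, $d_0$ and $r_0$, chosen in this order.

\subsection{Choosing a subgroup}

Give an orbit $\Delta$ of a group $P$, of size $s$, the \emph{weight} $s^{3/2}$ if $s\ge s_0$ and $P^\Delta$ does not contain $\Alt(\Delta)$. Otherwise give it the weight $s+1$. In both cases the weight lies between $s+1$ and $(s+1)^{3/2}$. For an invariant set $X$, let $\psi(P,X)$ be the product of the weights of the orbits in $X$.

\begin{lemma}\label{lem:weights}
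Let $P\le\Sym(X)$ and $d=|X|$.
\begin{enumerate}
\item[(a)] $d+1\le\psi(P,X)\le m(P,X)$.
\item[(b)] If $K\trianglelefteq P$, then $\psi(K,X)\ge\psi(P,X)$.
\item[(c)] If $d\ge d_0$ and $\psi(P,X)\le d^{1.3}$, then $P$ has an orbit $T$ with $|X\setminus T|\le d^{0.4}$ and $\Alt(T)\le P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The lower bound is clear. For the upper bound, by~\eqref{eq:product} it suffices to consider a transitive group of degree $s\ge s_0$ that does not contain $A_s$. If it is primitive, Fact~A gives at least $2^s/(50s^{\sqrt s})\ge s^{3/2}$ orbits on subsets. Otherwise it has $a\ge2$ blocks of size $b\ge2$, and the multisets of intersection sizes distinguish $\binom{a+b}{a}$ orbits. To estimate this symmetric expression, assume $a\le b$. It is at least $b^2/2\ge s^2/18$ if $a\le3$, and at least $b^4/24\ge s^2/24$ if $a\ge4$. Both bounds exceed $s^{3/2}$.

(b) A $P$-orbit of size $s$ consists of $j$ orbits of $K$, each of size $s/j$. If $j=1$, its weight cannot decrease. If $j\ge2$, the product of the new weights is at least $(1+s/j)^j\ge(1+s/2)^2$. This is at least $s+1$, and at least $s^{3/2}$ when $s\ge s_0$.

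(c) If every orbit has size at most $2d/3$, then $X$ splits into two invariant sets of size at least $d/3$, and $\psi(P,X)\ge d^2/9>d^{1.3}$. So some orbit $T$ has size greater than $2d/3$. Since $|T|^{3/2}>d^{1.3}$, the group $P^T$ contains $\Alt(T)$. Moreover $(|T|+1)(|X\setminus T|+1)\le d^{1.3}$ gives $|X\setminus T|\le d^{0.4}$. The normal subgroup $P[T]$ has index at most $|X\setminus T|!<|T|!/2\le|P|$. It therefore acts on $T$ as a nontrivial normal subgroup of $P^T$, and so contains $\Alt(T)$.\qed
\end{proof}

From now on, let $H$ be a subgroup of $G$ that maximizes $|H|\cdot\psi(H,N)^{0.99}$.

\begin{lemma}\label{lem:H}
We have $m(H,N)\le M^{100}$. For every $K\trianglelefteq H$ and every $H$-invariant set $Z$,
\begin{equation}\label{eq:extremal}
\psi(K,Z)\le\psi(H,Z)\,[H:K]^{1.011}.
\end{equation}
Every $H$-orbit of size at least $r_0^9$ is affected by a giant representation of $H$ of degree at least $r_0$.
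\end{lemma}
\begin{proof}
Comparing $H$ with $G$ gives $[G:H]\le\psi(H,N)^{0.99}\le m(H,N)^{0.99}$. By~\eqref{eq:index}, $m(H,N)\le M\cdot m(H,N)^{0.99}$, which is the first claim. Comparing $H$ with $K$ gives~\eqref{eq:extremal} for $Z=N$. The general case follows because $\psi(K,N\setminus Z)\ge\psi(H,N\setminus Z)$ by Lemma~\ref{lem:weights}(b).

Let $\Delta$ be an orbit of size at least $r_0^9$. Partition it into $r\ge2$ blocks of size $b\ge1$ on which $H$ induces a primitive group $P$. Let $K$ be the kernel of this action. Then $\psi(K,\Delta)\ge(b+1)^r$ and $\psi(H,\Delta)\le(r(b+1))^{3/2}$, so~\eqref{eq:extremal} gives
\[
(b+1)^{r-3/2}\le r^{3/2}|P|^{1.011}.
\]
As $|P|\le r^r$ and $(1.5+1.011r)/(r-1.5)<8$ for $r\ge2$, we get $b<r^8$. Hence $|\Delta|<r^9$ and $r>r_0$. The left side of the display is at least $2^{r-3/2}$, so Fact~A forces $P\ge A_r$. This giant representation affects every $x\in\Delta$, since $H_x$ fixes the block of $x$.\qed
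\end{proof}

\subsection{Clusters and blocks}

Choose one such representation for each orbit of size at least $r_0^9$, and list them as $\varphi_1,\dots,\varphi_p$ in order of nondecreasing degree. For $j\ge1$, the \emph{cluster} $Z_j$ is the set of points affected by $\varphi_j$ but by no later representation. Let $Z_0$ be the set of remaining points. All these sets are $H$-invariant, and the orbits in $Z_0$ have size less than $r_0^9$. Put
\[
U_j=Z_0\cup\dots\cup Z_{j-1},\qquad E_j=(H_{(U_j)})^{Z_j}.
\]
In Lemmas~\ref{lem:blocks} to~\ref{lem:cluster} we fix a nonempty cluster and drop the index $j$. Let $r\ge r_0$ be the degree of $\varphi$ and let $K$ be its kernel. Note that $E\trianglelefteq H^Z$ and that $\varphi$ affects no point of $U$.

\begin{lemma}\label{lem:blocks}
The cluster $Z$ has a partition into \emph{blocks} $B_1,\dots,B_r$, of a common size $d$, such that $hB_i=B_{\varphi(h)(i)}$ for all $h\in H$. For $x\in B_i$, the group $\varphi(H_x)$ contains the stabilizer of $i$ in $A_r$. Furthermore,
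\begin{equation}\label{eq:block}
d<\psi(K,B_1)\le r^{1.03}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in Z$ and let $\Delta$ be its $H$-orbit. The number of $K$-orbits in $\Delta$ is
\[
s=[\varphi(H):\varphi(H_x)]\ge[A_r:A_r\cap\varphi(H_x)]\ge r.
\]
As $K$ is normal, they all have the same size $b$ and the same weight $F\ge b+1\ge2$. Since $s\ge r_0$,
\[
\psi(H,\Delta)\le(sF)^{3/2}\le F^{s/100}=\psi(K,\Delta)^{0.01}.
\]
Multiplying over the orbits in $Z$ and applying~\eqref{eq:extremal} gives $\psi(K,Z)^{0.99}\le(r!)^{1.011}$. Hence $\psi(K,Z)\le r^{1.03r}$.

In particular $2^s\le r^{1.03r}$, so $s<\binom r2$. By Fact~B, the group $A_r\cap\varphi(H_x)$ is the stabilizer in $A_r$ of a unique point $i(x)$. Uniqueness gives $i(hx)=\varphi(h)(i(x))$. Set $B_i=\{x\in Z:i(x)=i\}$. These sets are $K$-invariant and $H$ permutes them transitively, so $\psi(K,Z)=\psi(K,B_1)^r$. This proves~\eqref{eq:block}.\qed
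\end{proof}

Write $B_I=\bigcup_{i\in I}B_i$. A \emph{rotation} is an element of $E$ that is supported on three blocks and permutes these blocks cyclically. We obtain rotations from Fact~C by the classical commutator argument of Bochert (see~\cite{DM}).

\begin{lemma}\label{lem:rotation}
Any three blocks support a rotation.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:blocks} to this cluster and to the earlier ones, whose degrees are at most $r$. It shows that all $H$-orbits in $U\cup Z$ have size at most $r^9$. It also shows that $\varphi(h)$ is determined by the action of $h$ on $Z$.

Let $I$ be a set of $\lfloor r/2\rfloor$ indices. Let $P$ be the group induced on $U\cup Z$ by those $h\in H$ for which $\varphi(h)$ is supported on $I$. Then $\varphi$ gives a giant representation $P\to\Sym(I)$. If $x\in U$ or $x\in Z\setminus B_I$, then $\varphi(H_x)\ge\Alt(I)$, so this representation does not affect $x$. Since $\lfloor r/2\rfloor>2+9\log_2r$, Fact~C applies. It shows that $E[B_I]$ induces every even permutation of the blocks indexed by $I$.

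Now let $a,b,c$ be distinct indices. Choose sets $I\ni b$ and $J\ni c$ of size $\lfloor r/2\rfloor$ with $I\cap J=\{a\}$. Choose $g\in E[B_I]$ and $h\in E[B_J]$ that induce $3$-cycles on the blocks, with $gB_a=B_b$ and $hB_a=B_c$. The set $\Theta$ of points moved by both $g$ and $h$ lies in $B_a$. The commutator $ghg^{-1}h^{-1}$ is supported on $\Theta\cup g\Theta\cup h\Theta\subseteq B_{\{a,b,c\}}$. On the blocks it induces the commutator of two $3$-cycles with one common point, which is a $3$-cycle.\qed
\end{proof}

Let $L\le E$ be the group generated by all rotations. Conjugates of rotations are rotations, so $L\trianglelefteq H^Z$. For every index set $I$, the group $L[B_I]$ induces $\Alt(I)$ on the blocks. Let $\Lambda_i$ be the group induced on $B_i$ by the setwise stabilizer of $B_i$ in $L$.

\begin{lemma}\label{lem:scratch}
Let $J$ be a set of seven indices with $i\notin J$. Every element of $\Lambda_i$ is induced by an element of $L[B_i\cup B_J]$ that stabilizes $B_i$. Moreover, $L[B_i]$ contains the commutator subgroup of $\Lambda_i$.
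\end{lemma}
\begin{proof}
For $a\ne i$ choose a rotation $t_a$ with $t_aB_i=B_a$, and let $t_i=1$. By Schreier's lemma, the stabilizer of $B_i$ in $L$ is generated by the elements $t_b^{-1}\rho t_a$, where $\rho$ is a rotation and $\rho B_a=B_b$. Each of these is supported on $B_i$ and at most seven other blocks. Conjugating by a suitable element of $L[Z\setminus B_i]$ moves the other blocks into $B_J$ and does not change the action on $B_i$. This proves the first claim.

Realize two elements of $\Lambda_i$ using disjoint sets $J$ and $J'$. The commutator of the two realizations is then supported on $B_i$, which proves the second claim.\qed
\end{proof}

\subsection{Counting orbits}

Order $Z$ block by block, with an arbitrary order inside each block.

\begin{lemma}\label{lem:cluster}
Every prefix $X$ of this ordering of $Z$ satisfies $m(E[X],X)\le m(H,Z)^{10}$.
\end{lemma}
\begin{proof}
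A \emph{pattern} is an $L$-orbit of pairs $(B_i,S)$ with $S\subseteq B_i$. Put $\Lambda=\Lambda_1$. Since $L$ is transitive on the blocks, every pattern occurs in every block, and the number of patterns is $Q=m(\Lambda,B_1)\ge d+1$. Let $\Pi$ be the group induced on $B_1$ by its setwise stabilizer in $H$. Both $\Lambda$ and $K^{B_1}$ are normal in $\Pi$. Define
\[
\beta=\binom{r+Q-1}{r},\qquad
\kappa=\max_{i}\ \max_{Y\subseteq B_i}m(L[Y],Y)\le2^d.
\]
Here $\beta$ is the number of multisets of $r$ patterns, and $\beta\ge2^{\min\{r,Q-1\}}$. We prove three inequalities:
\begin{equation}\label{eq:three}
m(L[X],X)\le\beta\kappa^8,\qquad
m(H,Z)\ge\frac{\beta}{[\Pi:\Lambda]},\qquad
\max\{\kappa,[\Pi:\Lambda]\}\le\sqrt\beta.
\end{equation}
Together they give $m(E[X],X)\le m(L[X],X)\le\beta^5\le m(H,Z)^{10}$.

\emph{The first inequality.} Write $X=B_1\cup\dots\cup B_t\cup Y$, where $Y$ is empty or a subset of $B_{t+1}$. If $t\le7$, treating the parts separately gives the bound $\kappa^8$. Let $t\ge8$ and $S\subseteq X$. As $A_t$ is $(t-2)$-transitive, an element of $L[X]$ rearranges $S$ so that its patterns in $B_8,\dots,B_t$ are sorted according to a fixed order on patterns. There are at most $\beta$ sorted sequences.

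Next apply Lemma~\ref{lem:scratch} with $J=\{1,\dots,7\}$ for $i=8,\dots,t$. Each application turns $S\cap B_i$ into a fixed representative of its pattern in $B_i$, and disturbs only $B_1,\dots,B_7$. Finally, apply $L[B_1],\dots,L[B_7]$ and $L[Y]$ to the eight remaining parts. This leaves at most $\beta\kappa^8$ possible outcomes.

\emph{The second inequality.} Since $L\trianglelefteq H^Z$, the group $H^Z$ permutes the patterns, and $L$ acts trivially on them. As $L$ is transitive on the blocks, each such permutation of the patterns is induced by an element stabilizing $B_1$. It is then determined by the coset of $\Lambda$ in $\Pi$ that this element induces on $B_1$. So there are at most $[\Pi:\Lambda]$ such permutations. Every multiset of $r$ patterns arises from a subset of $Z$, and the subsets in one $H$-orbit yield at most $[\Pi:\Lambda]$ multisets.

\emph{The third inequality.} If $d<d_0$, then $\kappa\le2^{d_0}$ and $[\Pi:\Lambda]\le d_0!$, whereas $\beta>r\ge r_0$. The inequality then holds by the choice of $r_0$. So let $d\ge d_0$, and note that $r\ge d^{0.9}$ by~\eqref{eq:block}.

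Call a $\Pi$-invariant set $T\subseteq B_1$ \emph{dominant} if $|B_1\setminus T|\le d^{0.4}$. When Lemma~\ref{lem:weights}(c) applies to a normal subgroup of $\Pi$, the orbit it provides is the unique largest orbit of that subgroup, and is therefore dominant.

\emph{Case 1: $\Alt(T)\le\Lambda$ for some dominant $T$.} Then $[\Pi:\Lambda]\le2\cdot|B_1\setminus T|!\le2^{\sqrt d}$. The group $\Alt(T)$ equals its commutator subgroup, so it lies in $L[B_1]$ by Lemma~\ref{lem:scratch}. For $Y\subseteq B_1$ we get $\Alt(Y\cap T)\le L[Y]$, and hence
\[
m(L[Y],Y)\le(d+1)2^{d^{0.4}}\le2^{\sqrt d}.
\]
By conjugation the same holds in every block, so $\kappa\le2^{\sqrt d}$. This suffices, because $\beta\ge2^{\min\{r,d\}}\ge2^{d^{0.9}}$.

\emph{Case 2: there is no such $T$.} As $\kappa\le2^d$ and $[\Pi:\Lambda]\le d!$, it is enough to show that $\beta\ge2^{d^{1.2}}$. By Lemma~\ref{lem:weights}(a) and (c), we have $Q\ge\psi(\Lambda,B_1)>d^{1.3}$. This settles the case $r\ge d^{1.2}$.

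If $r<d^{1.2}$, then~\eqref{eq:block} gives $\psi(K,B_1)\le d^{1.3}$. By Lemma~\ref{lem:weights}(c), there is a dominant $T$ with $\Alt(T)\le K^{B_1}\le\Pi$. The simple group $\Alt(T)$ is normal in $\Pi$ and is not contained in $\Lambda$. So these two normal subgroups intersect trivially, and therefore commute. The centralizer of $\Alt(T)$ in $\Sym(T)$ is trivial, so $\Lambda$ fixes $T$ pointwise. Hence $Q\ge2^{d/2}$, and
\[
\beta\ge(Q/r)^r\ge2^{rd/4}\ge2^{d^{1.2}}.
\]
This completes the proof of~\eqref{eq:three}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:order}]
List the sets $Z_p,Z_{p-1},\dots,Z_1,Z_0$ in this order, each cluster block by block and $Z_0$ arbitrarily. A prefix has the form $X=Z_p\cup\dots\cup Z_{j+1}\cup X'$, where $X'$ is a prefix of $Z_j$. The pointwise stabilizer of $X'$ in $H[X]$ is $H_{(U_{j+1})}$. Apply the upper bound in~\eqref{eq:product} to $X',Z_{j+1},\dots,Z_p$ in turn. This gives
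\[
w(X)\le m(H[X],X)\le m(H[X],X')\prod_{l>j}m(E_l,Z_l).
\]
By Lemma~\ref{lem:cluster}, $m(E_l,Z_l)\le m(H,Z_l)^{10}$, and this is trivially true for empty clusters. If $j\ge1$, then $H[X]$ induces $E_j[X']$ on $Z_j$, so the first factor is at most $m(H,Z_j)^{10}$ by the same lemma. If $j=0$, the first factor is at most $2^{|Z_0|}\le m(H,Z_0)^{r_0^9}$, because $H$ has at least $|Z_0|/r_0^9$ orbits on the points of $Z_0$. The lower bound in~\eqref{eq:product} and Lemma~\ref{lem:H} now give
\[
w(X)\le\prod_{l=0}^p m(H,Z_l)^{r_0^9}\le m(H,N)^{r_0^9}\le M^{100r_0^9}.
\]
So we may take $c_0=100r_0^9$.\qed
\end{proof}

\section{Games with few distinct subgames}

Two coalitions can induce isomorphic subgames even if no symmetry of the whole game maps one to the other. For computing the optimal social welfare, the following weaker form of equivalence is enough. This section does not depend on Section~\ref{sec:order}.

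\begin{definition}[Valid classification]
A \emph{valid classification} of $(N,v)$ assigns to each coalition $C$ a label $\cl(C)$ of polynomial length, subject to the following condition. If $\cl(C)=\cl(D)$, then $v(C)=v(D)$, and the multisets $\{\cl(C\setminus\{i\}):i\in C\}$ and $\{\cl(D\setminus\{i\}):i\in D\}$ are equal.
\end{definition}

Coalitions with the same label form a \emph{class}, and they all have the same size. The orbits of a group of symmetries form a valid classification, whose labels are supplied by Lemma~\ref{lem:table}. The isomorphism classes of the subgames $(C,v|_{2^C})$ form another one, with at most as many classes.

The next proof carries the inclusion--exclusion method for set partitioning~\cite{BHKK,BHK} over to classes. The reason this works is the counting argument behind Kocay's lemma in graph reconstruction~\cite{Kocay}. Part~(c) also uses the method of Kasliwal, Polak and Sharma~\cite{KPS}, who count sums modulo a prime and subtract the false positives.

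\begin{theorem}\label{thm:value}
Given query access to $v$ and to a valid classification with $M$ classes, the optimal social welfare can be computed with at most $M$ queries to $v$ and $O(nM)$ queries to $\cl$,
\begin{enumerate}
\item[(a)] in time $M^3\poly(n)$ for real values;
\item[(b)] in time $MW\poly(n,\log W)$ for integer values in $[-W,W]$, where $W\ge2$;
\item[(c)] in expected time $M^{5/2}\poly(n,\log W)$ for the same values, by a randomized algorithm that never errs.
\end{enumerate}
\end{theorem}
\begin{proof}
Starting from $N$, we keep one representative of each class found and query the labels of its one-player deletions. By validity, this reaches every class. We query $v$ on the representatives.

A \emph{class function} is a function on coalitions that is constant on classes, and we store it as $M$ values. Class functions are closed under pointwise products. By validity, they are also closed under the operator
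\[
(\partial f)(C)=\sum_{i\in C}f(C\setminus\{i\}),
\]
which takes at most $nM$ additions. Observe that $(\partial^jf)(C)/j!$ is the sum of $f(A)$ over all $A\subseteq C$ with $|C\setminus A|=j$. Thus $\zeta=\sum_{j=0}^n\partial^j/j!$ sums over all subsets, and $\mu=\sum_{j=0}^n(-\partial)^j/j!$ is its M\"obius inverse. It follows that
\begin{equation}\label{eq:cover}
(f*g)(C):=\sum_{A\cup B=C}f(A)g(B)=\bigl(\mu(\zeta f\cdot\zeta g)\bigr)(C).
\end{equation}
So if $f$ and $g$ are class functions, then so is $f*g$. It can be computed with $M$ multiplications and $M\poly(n)$ additions, subtractions and exact divisions by integers. In all uses below, the integers and polynomial coefficients in this computation have $\poly(n)$ bits.

If $f$ and $g$ vanish outside the coalitions of sizes $a$ and $b$ respectively, and $|C|=a+b$, then only disjoint pairs contribute to~\eqref{eq:cover}. We call these pairs the \emph{$(a,b)$-splits} of $C$.

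(a) Let $f$ and $g$ be the indicator functions of two classes, of coalition sizes $a$ and $b$. For $|C|=a+b$, the value $(f*g)(C)$ counts the splits of $C$ into members of these classes, and it depends only on $\cl(C)$. Induction on~\eqref{eq:rec} now shows that $\opt$ is a class function. Computing all $M^2$ such products and then evaluating~\eqref{eq:rec} takes time $M^3\poly(n)$.

(b) We evaluate~\eqref{eq:rec} in order of coalition size. Put $u=\opt+nW$, which takes integer values in $[0,2nW]$. It suffices to solve the following task $O(n^2)$ times: given $u$ on the coalitions of sizes $a$ and $b$, find for every class of size $a+b$ the maximum of $u(A)+u(B)$ over its $(a,b)$-splits. Apply~\eqref{eq:cover} over $\mathbb Z[z]$, with $f(A)=z^{u(A)}$ for $|A|=a$ and $g(B)=z^{u(B)}$ for $|B|=b$. The required maximum is the degree of $(f*g)(C)$. Fast polynomial multiplication gives the stated bound.

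(c) We solve the same task by scaling. Let $u_t=\lfloor u/2^t\rfloor$, and let $h_t(C)$ be the maximum of $u_t(A)+u_t(B)$ over the $(a,b)$-splits of $C$. Then $h_t=0$ once $2^t>2nW$, and $2h_{t+1}\le h_t\le2h_{t+1}+2$. Hence $O(\log(nW))$ rounds of the following kind determine $h_0$: given one target $e(C)=O(nW)$ per class, count the splits with $u_t(A)+u_t(B)=e(C)$.

Choose a prime $q$ uniformly at random between $M^{3/2}$ and $2M^{3/2}$. Applying~\eqref{eq:cover} over $\mathbb Z[z]/(z^q-1)$ counts the splits that meet their target modulo $q$, in time $Mq\poly(n,\log W)$.

Call $(x,y,e)$ a \emph{false triple} if $x$ and $y$ are values of $u_t$ at sizes $a$ and $b$, the number $e$ is a target, and $x+y-e$ is a nonzero multiple of $q$. There are at most $M^3$ candidate triples. Each nonzero difference has $O(\log(nW))$ prime divisors, and there are $\Omega(M^{3/2}/\log M)$ choices of $q$. So the expected number of false triples is at most $M^{3/2}\poly(n,\log W)$.

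We list the false triples by grouping the distinct targets modulo $q$ and scanning the at most $M^2$ pairs $(x,y)$. For each false triple, one product of indicator functions counts the splits with $u_t(A)=x$ and $u_t(B)=y$, in time $M\poly(n,\log W)$. We subtract this count at every class whose target is $e$. What remains is the exact count.\qed
\end{proof}

\begin{corollary}\label{cor:paths}
Let the players be the vertices of a given graph of maximum degree two. Suppose that $v(C)$ can be evaluated in polynomial time and depends only on the isomorphism class of the subgraph induced by $C$. Then the optimal social welfare can be computed in time $2^{O(\sqrt n)}$.
\end{corollary}
\begin{proof}
Label $C$ by the two multisets that record the sizes of the path components and of the cycle components of its subgraph. This classification is valid. Each label is a pair of partitions of integers at most $n$, so there are $2^{O(\sqrt n)}$ labels.\qed
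\end{proof}

Theorem~\ref{thm:main} does not give this bound. If the graph is a path and $v$ distinguishes edges from non-edges, then the game has at most two symmetries, and so at least $2^{n-1}$ coalition orbits.

\section{Conclusions}

\begin{table}[t]
\centering
\scriptsize
\begin{tabular}{lll}
\toprule
Given with the game & Output & Complexity\\
\midrule
$k$ player types & structure & $O(n^{2k})$~\cite{AK}\\
Any group with $M$ coalition orbits & structure & $M^{O(1)}$ (Th.~\ref{thm:main})\\
 & & at least $\frac23(M-1)-n$ queries (Prop.~\ref{prop:lower})\\
Bounded teams of boundedly many kinds & structure & polynomial (Cor.~\ref{cor:teams})\\
Interchangeable departments & structure & $2^{O(\sqrt n)}$ (Cor.~\ref{cor:departments})\\
Valid classification with $M$ classes & welfare & $M^3\poly(n)$ (Th.~\ref{thm:value})\\
\quad and integer values in $[-W,W]$ & welfare & $MW\poly(n,\log W)$ (Th.~\ref{thm:value})\\
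 & & expected $M^{5/2}\poly(n,\log W)$ (Th.~\ref{thm:value})\\
\bottomrule
\end{tabular}
\caption{Bounds for games with known symmetries or classifications. Running times exclude the cost of answering queries.}
\label{tab:summary}
\end{table}

A constant number of player types is one way for a game to have few coalitions up to symmetry. We have shown that, for a known group and a value oracle, this number of coalitions alone decides whether {\sc OptCS} is tractable. Table~\ref{tab:summary} collects the bounds.

Two questions remain. The first is to find the best exponent in Theorem~\ref{thm:order}. Any improvement carries over to our algorithm without changing it, because the algorithm finds an ordering whose width is within a factor of two of the minimum. The second is whether an optimal partition can be found in time polynomial in the number of classes of an arbitrary valid classification.

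\end{document}
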